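# Decomposition of Equivariant Maps via a Single Invariant Map, without Loss of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai, Takai and Cordonnier showed that an equivariant map whose outputs are permuted by a group $G$ corresponds to a list of maps, each invariant under a stabilizer subgroup. In this paper, we prove a stronger correspondence for finite-dimensional data. Let $G$ be a compact, or properly acting, Lie group, and let the output be any representation. Apart from two degenerate cases, the equivariant maps are in linear bijection with the *scalar* functions on the *same* input space that are invariant under the *whole* group. Both directions read finitely many values, on orbits arbitrarily close to that of the input. A single such bijection preserves continuity and every differentiability and Hölder class. We also show that the invariant function can be replaced by an unconstrained function of $D$ variables, where $D$ is the dimension of the orbit space. As an application, we obtain exactly equivariant models that approximate $r$-Hölder maps with $O(\varepsilon^{-D/2r})$ trainable parameters, for every compact linear group and every $r>0$.

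## 1 Introduction

Many learning tasks come with a group of symmetries. The energy of a molecule does not change when the molecule is rotated, so it is an *invariant* function of the atomic positions. The forces rotate with the molecule, so they form an *equivariant* map. Invariant models are easier to design and analyze, and it is natural to ask whether every equivariant problem is an invariant problem in disguise.

The main theorem of Sannai et al. (2024) gives an answer when the group permutes the outputs. If $Y$ is a $G$-set with orbit representatives $y_i$, then evaluation at the $y_i$ is a bijection
$$\mathrm{Equiv}_G(M,W^Y)\longrightarrow\prod_i \mathrm{Inv}_{\mathrm{Stab}_G(y_i)}(M,W).\tag{1}$$
This does not cover outputs such as forces, stress tensors or antisymmetric wave functions. It also requires one model for each orbit of $Y$, and these models must be invariant under subgroups, so a good $G$-invariant architecture cannot be used directly.

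Our main result, Theorem 1, removes these three restrictions. For an arbitrary representation $U$, it gives a linear bijection
$$\mathrm{Equiv}_G(M,U)\longrightarrow \mathrm{Inv}_G(M,\mathbb R).$$
An abstract isomorphism would be of no use for approximation. What makes (1) useful is that it is computed from finitely many evaluations and preserves smoothness, and our bijection keeps both properties. The difficulty lies at inputs with a large stabilizer. There, equivariance constrains the value and the derivatives of a map in a way that depends on $U$.

The gain has a price. The bijection (1) is canonical and holds for abstract groups and sets. Ours depends on choices and concerns proper actions in finite dimension. Section 4.3 shows that properness cannot be dropped.

### 1.1 Contributions

- We put equivariant maps into any representation in bijection with scalar $G$-invariant functions. The bijection is arbitrarily local, uses finitely many samples, and loses no derivative (Theorem 1).
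- We parametrize equivariant maps by one unconstrained function of $D=\dim M/G$ variables, and we classify the spaces of equivariant maps up to such bijections (Theorem 2).
- We transfer universality and parameter counts in both directions (Corollaries 1 and 2), and we obtain the optimal approximation rate for our models at every order of smoothness (Theorem 3).

### 1.2 Related work

**Reduction of equivariance to invariance.** The bijection (1) is a form of Frobenius reciprocity. García-Castellanos et al. (2026) develop the reduction to a stabilizer for invariants on a product with a homogeneous space. For general representations of compact groups, the standard tool is Malgrange's method (Poénaru, 1976; Blum-Smith & Villar, 2023). It writes $F=\sum_j a_jE_j$ with fixed equivariant polynomials $E_j$ and invariant coefficients $a_j$. This gives universal models (Yarotsky, 2022), and Liu & Kileel (2026) compute minimal families $E_j$. However, the coefficients are generally not unique, and they cannot always be chosen continuous when $F$ is continuous (Proposition 2). Likewise, smooth invariants are smooth functions of polynomial invariants (Schwarz, 1975), but finite smoothness is lost. For reflection groups, $C^s$ drops to $C^{\lfloor s/h\rfloor}$, where $h$ is the largest degree of a generator (Barbançon, 2009).

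**Approximation rates under symmetry.** Sannai et al. (2024) state a bound of $O(\varepsilon^{-n/r}\log(1/\varepsilon))$ parameters for permutation groups on $\mathbb R^n$. Siegel et al. (2026) obtain the exponent $D/2r$ for several invariant and equivariant architectures when $r\le1$, and leave higher smoothness for future work.

**Isomorphisms of function spaces.** Without a group, spaces of smooth functions on manifolds were reduced to spaces on cubes by Mityagin (1970) and Ciesielski & Figiel (1983). Finitely sampling isomorphisms between spaces of continuous functions on polyhedra go back to Pavlovskii (1980). We borrow three classical devices: the decomposition method of Pełczyński (1960), the dilation sums of Hestenes (1941) and Seeley (1964), and the rescaling used in Borel's lemma. Combining the first with dyadic annuli is standard for Lipschitz spaces; see Aliaga (2026). The new ingredient is Proposition 1(iii), which handles the singular orbits of an arbitrary compact group at all orders of smoothness at once.

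## 2 Preliminaries

### Group actions

A *setting* $(G,M,U)$ consists of a Lie group $G$, a smooth proper action of $G$ on a manifold $M$ with $M/G$ connected, and a finite-dimensional real representation $U$. Manifolds are second countable and have no boundary. Finite groups are allowed. The setting is *linear* if $G$ is compact and $M$ and $U$ are orthogonal representations.

We write $\mathrm{Equiv}_G(M,U)$ for the space of all maps $F:M\to U$ with $F(gx)=gF(x)$, with no regularity assumed. The case of the trivial representation $\mathbb R$ is $\mathrm{Inv}_G(M,\mathbb R)$. Let $D$ be the smallest codimension of an orbit. The setting is *nondegenerate* if $D\ge1$ and some continuous equivariant map is nonzero.

We use the following standard facts (Palais, 1961; Bredon, 1972; Duistermaat & Kolk, 2000, Chapter 2).

**(F1)** The space $M/G$ is locally compact and metrizable. Each stabilizer $H=\mathrm{Stab}_G(x)$ is compact. The orbit $Gx$ has arbitrarily small invariant neighborhoods $\Omega\cong G\times_HV$, called *tubes*, where the *slice* $V=T_xM/T_x(Gx)$ is an orthogonal representation of $H$. The set $G\cdot\{v\in V:|v|\le1\}$ is closed in $M$. We call a smooth invariant function on $M$ supported in this set a *cutoff* of $\Omega$.

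**(F2)** Given an invariant open cover of $M$, there are countably many tubes $\Omega_i$, each inside a member of the cover, and nonzero cutoffs $\chi_i$ of $\Omega_i$ with locally finite supports and $\sum_i\chi_i^2=1$. One obtains them by normalizing an invariant partition of unity.

**(F3)** The *principal* orbits form an open dense set. They have codimension $D$, and their stabilizers are conjugate and act trivially on their slices. Consequently every slice $(H,V)$ has the same number $D$ as $(G,M)$.

**(F4)** In a linear setting there are finitely many types of slices, and $M/G$ has covering dimension $D$. So in (F2) the pairs $(H,V)$ can be taken from a finite list independent of the cover, with each point lying in at most $D+1$ supports.

### Admissible operators

Fix $k\in\mathbb N\cup\{\infty\}$, where $\mathbb N=\{0,1,\dots\}$. The letter $s$ always denotes an integer with $0\le s\le k$.

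We consider spaces $E$ of maps on a set $Z$. Each comes with a notion of bounded subset of $Z$ and with topological subspaces $E^s$.

1. For $E=\mathrm{Equiv}_G(M,U)$, bounded means relatively compact. The space $E^s$ consists of the $C^s$ maps, with locally uniform convergence of derivatives up to order $s$.
2. A special case is $B=B_D=\mathrm{Map}(\mathbb T^D,\mathbb R)$, where $\mathbb T=\mathbb R/\mathbb Z$. We write $\|\cdot\|_s$ for the $C^s$ norm.
3. The space $\Sigma=B^{\mathbb N}$ consists of maps on $\mathbb N\times\mathbb T^D$, and every subset is bounded. We set
$$\Sigma^s=\{(b_j):b_j\in B^s,\ 2^{js}\|b_j\|_s\to0\},$$
with norm $\sup_j2^{js}\|b_j\|_s$.
4. For a countable set $I$, the powers $B^I$ and $\Sigma^I$ carry the product topologies. A set is bounded if it involves finitely many indices $i\in I$.

**Definition 1.** Let $E$ and $E'$ be such spaces, on $Z$ and $Z'$. A linear map $T:E\to E'$ is *admissible* if there are finite *sample sets* $S(z)\subset Z$, for $z\in Z'$, such that:

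- **(A1)** $TF(z)$ depends only on the restriction of $F$ to $S(z)$;
- **(A2)** as $z$ ranges over a bounded set, $\bigcup S(z)$ is bounded and, if $k<\infty$, so is the cardinality of $S(z)$;
- **(A3)** $T$ maps $E^s$ continuously into $E'^s$ for every $s$.

We say that $T$ *factors through* $E''$ if it is a composition of admissible maps $E\to E''\to E'$.

By (A1) and linearity, $TF(z)=\sum_{w\in S(z)}A_wF(w)$ for linear maps $A_w$ independent of $F$. Sums and compositions of admissible maps are admissible. So is multiplication by a smooth invariant function $\chi$, which we also denote by $\chi$.

**Example 1.** Let $\chi$ be a cutoff of a tube $G\times_HV$. Let $\mathrm{res}$ denote restriction to the slice. For $f\in\mathrm{Equiv}_H(V,U)$, put $(\mathrm{ext}\,f)([g,v])=gf(v)$; this is the mechanism behind (1). The maps $\mathrm{res}$ and $\chi\,\mathrm{ext}$, the latter extended by zero to $M$, are admissible. Indeed, they use at most one sample, and $G\to G/H$ has smooth local sections. If a composition $\beta\alpha$ on $\mathrm{Equiv}_H(V,U)$ is multiplication by a function equal to $1$ on the unit ball, then
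$$\chi^2=(\chi\,\mathrm{ext}\,\beta)(\alpha\,\mathrm{res}\,\chi).\tag{2}$$

For $0<\vartheta\le1$, the class $C^{s,\vartheta}$ consists of the $C^s$ maps whose derivatives of order $s$ are locally $\vartheta$-Hölder. Appendix B shows that admissible maps between spaces of the first kind are continuous on $C^{s,\vartheta}$ whenever $s<k$.

## 3 The correspondence and universal approximation

### 3.1 Warm up example with $S_2$

Let $S_2=\{\pm1\}$ act on $M=U=\mathbb R$ by multiplication. We want to match odd functions $F$ with even functions $a$. The formula $F(x)=xa(x)$ fails, since $F(x)=x^{1/3}$ would need an unbounded $a$. The formula $F(x)=\mathrm{sign}(x)a(x)$ fails when $a(0)\ne0$.

The remedy is to move the value $a(0)$ elsewhere. Put $a_j=a(j\delta)$ for $j\ge0$, $a_{-1}=0$, and $\tau(t)=\max(0,1-|t|)$. For $x\ge0$, define
$$F(x)=a(x)+\sum_{j\ge0}(a_{j-1}-a_j)\,\tau(x/\delta-j).$$
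Then $F(j\delta)=a_{j-1}$, so $F(0)=0$ and $F$ extends to an odd function. The grid values are shifted by one step, while the difference between the function and its piecewise linear interpolant is unchanged. Hence $a\mapsto F$ is a bijection. It uses at most four nearby samples and preserves continuity in both directions.

In general, whole Taylor expansions along all singular orbits must be moved, and this must be done without differentiating.

### 3.2 The relation for an arbitrary representation

**Theorem 1.** *Let $(G,M,U)$ be a nondegenerate setting, $d$ a metric defining the topology of $M/G$, $\delta>0$, and $k\in\mathbb N\cup\{\infty\}$. There is a linear bijection*
$$\Phi:\mathrm{Equiv}_G(M,U)\longrightarrow\mathrm{Inv}_G(M,\mathbb R),$$
*with inverse $\Psi$, that has the following properties.*

*(a) For each $x\in M$ there are finitely many points $x_1,\dots,x_N$ with $d(Gx_j,Gx)\le\delta$, vectors $u_j\in U$ and forms $\ell_j\in U^*$ such that, for all $a$ and $F$,*
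$$\Psi(a)(x)=\sum_{j=1}^Na(x_j)\,u_j,\qquad \Phi(F)(x)=\sum_{j=1}^N\ell_j(F(x_j)).$$
*If $k<\infty$, then $N$ is bounded on compact sets.*

*(b) For every integer $0\le s\le k$, the map $F$ is $C^s$ if and only if $\Phi(F)$ is $C^s$, and $\Phi$ and $\Psi$ are continuous in the $C^s$ topology. The same holds for $C^{s,\vartheta}$ with $s<k$ and $0<\vartheta\le1$.*

*(c) If the setting is linear, there is a constant $C$, independent of $\delta$, such that*
$$C^{-1}\sup_M|F|\le\sup_M|\Phi(F)|\le C\sup_M|F|$$
*for continuous $F$. If moreover $k<\infty$, then $N$ is bounded independently of $x$ and $\delta$.*

With $k=\infty$, one bijection preserves all these classes simultaneously. The proof has an analytic part and an algebraic part. The analytic part is the next proposition, proved in Appendix A.

**Proposition 1.** *Let $D\ge1$.*

*(i) There are admissible maps $\iota_0:\Sigma\to\mathrm{Map}(\mathbb R^D,\mathbb R)$ and $\pi_0:\mathrm{Map}(\mathbb R^D,\mathbb R)\to\Sigma$ such that $\pi_0\iota_0=\mathrm{id}$ and every $\iota_0c$ vanishes outside the unit ball.*

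*(ii) A map that factors through $\Sigma$ factors through $B$. So does a finite sum of maps that factor through $B$.*

*(iii) Let $V$ be an orthogonal representation of a compact Lie group $H$ whose orbits have smallest codimension $D$. Let $U$ be any finite-dimensional representation of $H$. Then multiplication by any smooth, invariant, compactly supported function on $\mathrm{Equiv}_H(V,U)$ factors through $B_D$.*

The algebraic part is Pełczyński's argument. We write it with explicit formulas in order to track the samples.

**Lemma 1.** *Suppose that $\alpha:E\to B^I$, $\beta:B^I\to E$, $\iota:\Sigma^I\to E$ and $\pi:E\to\Sigma^I$ are admissible, with $\beta\alpha=\mathrm{id}$ and $\pi\iota=\mathrm{id}$. Then there is an admissible bijection $\Theta:E\to\Sigma^I$ with admissible inverse.*

*Proof.* Put $q=\mathrm{id}-\iota\pi$ and $p=\alpha q\beta$. Then
$$q^2=q,\quad \pi q=0,\quad q\iota=0,\quad p^2=p,\quad p\alpha q=\alpha q,\quad q\beta p=q\beta.$$
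View elements of $\Sigma^I$ as sequences of elements of $B^I$. For $F\in E$ with $\pi F=(b_j)_j$, and for $c\in\Sigma^I$, define
$$(\Theta F)_0=(1-p)b_0+\alpha qF,\qquad(\Theta F)_j=(1-p)b_j+pb_{j-1}\quad(j\ge1),\tag{3}$$
$$\Theta'c=\iota\big(((1-p)c_j+pc_{j+1})_{j}\big)+q\beta c_0.\tag{4}$$
Shifts of sequences are admissible. Applying $p$ to every term is also admissible, because each component of $pb$ depends on finitely many components of $b$ and is bounded by them in the norm $\|\cdot\|_s$. Hence $\Theta$ and $\Theta'$ are admissible.

If $c=\Theta F$, then $(1-p)c_j+pc_{j+1}=b_j$ and $q\beta c_0=qF$. Therefore $\Theta'c=\iota\pi F+qF=F$.

Conversely, if $F=\Theta'c$, then $b_j=(1-p)c_j+pc_{j+1}$ and $\alpha qF=pc_0$. Therefore $(\Theta F)_j=(1-p)c_j+pc_j=c_j$ for all $j\ge0$. ∎

*Proof of Theorem 1.* Let $E=\mathrm{Equiv}_G(M,U)$. By (F2), choose tubes $\Omega_i$, for $i\in I$, of diameter at most $\delta/10$ in $M/G$, and cutoffs $\chi_i$ with $\sum\chi_i^2=1$. Put $O_i=\{\chi_i\ne0\}$.

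We first construct $\alpha$ and $\beta$. By (F3), Proposition 1(iii) and (2), we have $\chi_i^2=\beta_i\alpha_i$ with admissible $\alpha_i:E\to B$ and $\beta_i:B\to E$. Here $\alpha_i$ samples only in $O_i$, and every $\beta_ib$ vanishes outside $O_i$. Set
$$\alpha F=(\alpha_iF)_i,\qquad\beta((b^i)_i)=\sum_i\beta_ib^i.$$
These maps are admissible by local finiteness, and $\beta\alpha=\mathrm{id}$.

Next, we construct $\iota$ and $\pi$. Since $D\ge1$, each $O_i$ contains infinitely many principal orbits. Choose distinct principal orbits $o_i\subset O_i$. They form a closed discrete subset of $M/G$, so they have pairwise disjoint tubes $\Omega_i'\cong G\times_{H_i}\mathbb R^D$ with $\Omega_i'\subset O_i$.

A nonzero continuous equivariant map is nonzero at some principal point, and its value there is fixed by the stabilizer. By (F3), each $H_i$ therefore fixes a vector $e_i\ne0$ of $U$. Choose $\lambda_i\in U^*$ with $\lambda_i(e_i)=1$. For $c=(c^i)_i\in\Sigma^I$, define
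$$(\iota c)([g,v])=(\iota_0c^i)(v)\,ge_i\quad\text{on }\Omega'_i,\qquad(\pi F)^i=\pi_0\big(v\mapsto\lambda_i(F([1,v]))\big),$$
and let $\iota c$ vanish outside $\bigcup\Omega_i'$. By Proposition 1(i) and (F1), these maps are admissible and $\pi\iota=\mathrm{id}$.

Lemma 1 now gives $\Theta_U:E\to\Sigma^I$. The same construction for the trivial representation, with the same tubes, gives $\Theta_{\mathbb R}:\mathrm{Inv}_G(M,\mathbb R)\to\Sigma^I$. We set
$$\Phi=\Theta_{\mathbb R}^{-1}\Theta_U.$$
Both $\Phi$ and its inverse are admissible. Together with Appendix B, this proves (b), and all of (a) except the distance bound.

For the distance bound, assign a position in $M/G$ to every point. A point of $M$ is placed at its orbit. A point with index $i$ in the domain of $B^I$ or $\Sigma^I$ is placed at $o_i$. Each of $\alpha,\beta,\iota,\pi$ takes its samples within distance $\delta/10$, and shifts do not change positions. Once $p$ and $q$ are expanded, each term of (3) and (4) is a composition of at most five of these four maps. Hence $\Phi$ and $\Psi$ sample within distance $\delta$.

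Finally, suppose that the setting is linear. Choose the tubes as in (F4), use one fixed factorization for each type of slice, and take $|e_i|=|\lambda_i|=1$. Recall that $|\chi_i|\le1$, that $G$ acts isometrically on $U$, and that at most $D+1$ terms of $\beta$ are nonzero at any point. It follows that $\alpha,\beta,\iota,\pi$ are bounded for the supremum norms on the spaces with $s=0$, with bounds independent of $\delta$. For $k<\infty$, their numbers of samples are bounded in the same way. Formulas (3) and (4) pass these bounds to $\Phi$ and $\Psi$, which proves (c). ∎

### 3.3 Removing the symmetry constraint

The same proof eliminates the group altogether.

**Theorem 2.** *Let $(G,M,U)$ be nondegenerate. Let $Z=\mathbb T^D$ if $M/G$ is compact, and $Z=\mathbb R^D$ otherwise. For every $k\in\mathbb N\cup\{\infty\}$ there is an admissible bijection*
$$\Xi:\mathrm{Map}(Z,\mathbb R)\longrightarrow\mathrm{Equiv}_G(M,U)$$
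*with admissible inverse. If $k\ge1$, the spaces of equivariant maps of two nondegenerate settings are related by such a bijection if and only if they have the same $Z$.*

*Proof.* If $M/G$ is not compact, the set $I$ above is countably infinite, so $E\cong\Sigma^{\mathbb N}$. This applies equally to the trivial group acting on $\mathbb R^D$.

If $M/G$ is compact, then $I$ is finite, and $\mathrm{id}_E=\sum_i\beta_i\alpha_i$ factors through $B$ by Proposition 1(ii). We keep only one tube $\Omega'_i$ and apply Lemma 1 with a one-element index set. This gives $E\cong\Sigma$, and it applies equally to the trivial group acting on $\mathbb T^D$.

For the converse, let $T:\mathrm{Map}(Z,\mathbb R)\to\mathrm{Map}(Z',\mathbb R)$ be such a bijection, with $\dim Z'=D'$. The space $C^0(Z)$ is normable exactly when $Z$ is compact, so $Z$ and $Z'$ are both compact or both noncompact.

Let $\mathcal A$ be the set of functions of $C^1$ norm at most $1$ supported in a fixed small cube of $Z$. By (A3), there is a cube or torus $K'\subset Z'$ such that $T\mathcal A$ is bounded in $C^1(K')$ and
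$$\sup|f-f'|\le C\sup_{K'}|Tf-Tf'|\qquad(f,f'\in\mathcal A).$$
The $\varepsilon$-entropy of a $C^1$ ball in dimension $D$, for the uniform norm, is of order $\varepsilon^{-D}$ (Kolmogorov & Tikhomirov, 1959). Hence $D\le D'$, and by symmetry $D=D'$. ∎

### 3.4 Universal approximators

**Corollary 1.** *A set $\mathcal H$ of $C^s$ invariant functions is dense among the $C^s$ invariant functions if and only if $\Psi(\mathcal H)$ is dense among the $C^s$ equivariant maps. The same holds for $\Xi$ and sets of $C^s$ functions on $Z$.*

*Proof.* The maps $\Psi$ and $\Xi$ are homeomorphisms of the $C^s$ spaces. ∎

Thus one scalar universal $G$-invariant architecture serves every output representation. Since $\Psi$ is injective, it adds no redundancy to the parametrization.

**Remark 1.** The operators $\Psi$ and $\Xi$ are fixed and contain no trainable parameter. Their sample points and coefficients are not claimed to be computable by ReLU networks. We have not optimized $N$ or $C$, which may be large.

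## 4 Some specific cases

### 4.1 Finite groups

Let $G$ be finite, let $X$ and $Y$ be nonempty finite $G$-sets, and take $M=(\mathbb R^m)^X$ and $U=(\mathbb R^{m'})^Y$. The bijection (1) uses $m'\,|Y/G|$ scalar functions, invariant under various subgroups. Theorem 1 uses one, invariant under $G$.

Now let $S_n$ permute $n$ points of $\mathbb R^m$, and let $U$ be the sign representation, to which (1) does not apply. Theorem 1 matches antisymmetric functions with symmetric functions of exactly the same smoothness, for every $m$. For $m=1$ the classical correspondence is division by the Vandermonde determinant, which does not preserve continuity.

### 4.2 Rigid motions

The group $E(3)\times S_n$ acts properly on $(\mathbb R^3)^n$, and $D=3n-6$ for $n\ge3$. Let $U=(\mathbb R^3)^n$, with translations acting trivially. Equivariant maps are then force fields. Taking the gradient of an invariant potential costs one derivative and produces only conservative fields. By Theorem 1, every force field corresponds to a unique invariant scalar function with the same smoothness.

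### 4.3 Limits of the correspondence

Nondegeneracy is necessary. The constant function $1$ must correspond to a nonzero continuous equivariant map. If $D=0$, the action is transitive, and the two spaces have dimensions $\dim U^{\mathrm{Stab}_G(x)}$ and $1$, which differ in general.

Properness cannot be dropped. Let $\mathbb R_{>0}$ act by scaling on $M=\mathbb R^2$ and $U=\mathbb R$. Continuous invariants are constant, while the two coordinates are independent equivariant maps.

Nor can one take $\delta=0$. That would give $\Psi(a)=a\,\Psi(1)$, which the following elementary observation rules out.

**Proposition 2.** *In a linear setting, suppose that some continuous equivariant map is not invariant. Then there are no continuous equivariant maps $E_1,\dots,E_n$ such that every continuous equivariant map is $\sum_j a_jE_j$ with continuous invariant $a_j$.*

*Proof.* Suppose that there are. Let $E_j'$ be the projection of $E_j$ onto $(U^G)^\perp$, and put $e=\sum_j|E_j'|$. Then $e(0)=0$. By hypothesis, there is a nonzero continuous equivariant map into $(U^G)^\perp$. Its dilates show that $e>0$ at points arbitrarily close to $0$.

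The maps $E_i'/\sqrt e$, extended by zero where $e=0$, are continuous and equivariant. Expanding them in the $E_j$, projecting, and summing the norms gives $\sqrt e\le Ce$ near $0$. This is a contradiction. ∎

## 5 Application to parameter counts

In this section, the setting is linear and nondegenerate, and $d(Gx,Gy)=\min_g|gx-y|$.

### 5.1 Comparing invariant and equivariant models

Let $\mathcal H_n$ be any family of continuous invariant models with $n$ parameters. Let $K$ be compact and invariant, and let $K_\delta$ be its closed $\delta$-neighborhood. Write $c^{\rm inv}(\varepsilon;a,K)$ for the least $n$ such that some element of $\mathcal H_n$ is within $\varepsilon$ of $a$ on $K$. Define $c^{\rm eq}(\varepsilon;F,K)$ in the same way with $\Psi(\mathcal H_n)$.

Sannai et al. (2024, Theorem 3) place the equivariant cost between a maximum and a sum of invariant costs. For our models, a single invariant cost controls both sides.

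**Corollary 2.** *For every continuous equivariant $F$, with $C$ as in Theorem 1(c),*
$$c^{\rm eq}(C\varepsilon;F,K)\le c^{\rm inv}(\varepsilon;\Phi F,K_\delta)\le c^{\rm eq}(\varepsilon/C;F,K_{2\delta}).$$

*Proof.* Let $a$ be continuous and invariant. Let $0\le\chi\le1$ be continuous, invariant, equal to $1$ on $K_\delta$ and supported in $K_{\delta+\eta}$. By Theorem 1(a), $\Psi a=\Psi(\chi a)$ on $K$. Applying (c) and letting $\eta\to0$ gives $\sup_K|\Psi a|\le C\sup_{K_\delta}|a|$. The same argument for $\Phi$ gives $\sup_{K_\delta}|a|\le C\sup_{K_{2\delta}}|\Psi a|$. Now take $a=\Phi F-h$ with $h\in\mathcal H_n$. ∎

### 5.2 Approximation rate for every order of smoothness

Write $r>0$ as $r=s+\vartheta$ with $0<\vartheta\le1$. Let $\mathcal F^r$ be the set of equivariant maps whose $C^{s,\vartheta}$ norm on $M$ is at most $1$. Let $K$ be the closed unit ball of $M$. Take $\Xi$ from Theorem 2 with $k=s+1$, so that it uses a bounded number of samples on $K$.

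**Theorem 3.** *For small $\varepsilon>0$, there is a ReLU architecture on $\mathbb R^D$ with $O(\varepsilon^{-D/2r})$ parameters such that every $F\in\mathcal F^r$ satisfies*
$$\sup_K|F-\Xi h|\le\varepsilon$$
*for some network $h$ of this architecture. The model $\Xi h$ is exactly equivariant for all values of the parameters.*

*Conversely, suppose that the same accuracy is achieved on $\mathcal F^r$ by a ReLU architecture with $P$ parameters, followed by any fixed linear operator using at most $N$ samples per point. Then $P\ge cN^{-1/2}\varepsilon^{-D/2r}$, where $c>0$ depends only on $r$ and the setting.*

*Proof.* By (A3), there is a cube $Q\subset\mathbb R^D$ with $\sup_K|\Xi f|\le C\sup_Q|f|$ for continuous $f$. By Appendix B, the functions $\Xi^{-1}F$, for $F\in\mathcal F^r$, are bounded in $C^{s,\vartheta}(Q)$. Siegel (2023, Theorem 1, with $p=q=\infty$) shows that ReLU networks of width $25D+31$ and depth $L$ approximate such a bounded set uniformly on $Q$ with error $O(L^{-2r/D})$. These networks have $O(L)$ parameters, which proves the first claim.

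For the converse, we adapt the VC-dimension argument of Yarotsky (2017). Take a principal tube inside $K$, a unit vector $u$ fixed by its stabilizer, and $n^D$ grid points of spacing $1/n$ in the unit cube of its slice. Place disjoint rescaled bumps of height $\pm c'n^{-r}$ in the direction $u$ at these points, and extend equivariantly. For a small $c'$ independent of $n$, every choice of signs gives an element of $\mathcal F^r$.

If $\varepsilon<c'n^{-r}$, the classifiers $(z_j,t_j)_{j\le N}\mapsto\mathrm{sign}\sum_jt_jh(z_j)$ therefore shatter $n^D$ inputs. A class with $P$ real parameters that is computed by $t$ arithmetic operations and comparisons has VC dimension at most $4P(t+2)$ (Anthony & Bartlett, 1999, Theorem 8.4). Here $t=O(NP)$, so $n^D=O(NP^2)$. Taking $n$ of order $\varepsilon^{-1/r}$ finishes the proof. ∎

## 6 Conclusion

For nondegenerate proper actions in finite dimension, an equivariant map carries the same information as one invariant scalar function, and as one free function of $D$ variables. The conversions are linear, use finitely many evaluations and lose no smoothness. As a result, universality and approximation rates pass from one class to the others.

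Two questions remain. We do not know whether the number of samples can be kept bounded when $k=\infty$. It would also be useful to find versions with small constants for the groups used in practice.

## A Proof of Proposition 1

Throughout, $V\ne0$ is an orthogonal representation of a compact Lie group $H$, and $E=\mathrm{Equiv}_H(V,U)$. The plan is to remove the Taylor expansion at the origin by sampling along rays, and then to cut the remainder into dyadic annuli.

A $C^s$ map is *$s$-flat* if its derivatives of order at most $s$ vanish at $0$. We use the following criterion. Suppose that $f(0)=0$ and that $f$ is $C^s$ away from $0$. Then $f$ is $C^s$ and $s$-flat if and only if
$$|\partial^\gamma f(z)|=o(|z|^{s-|\gamma|})\quad\text{as }z\to0,\qquad|\gamma|\le s.\tag{5}$$
Necessity is Taylor's formula, which also bounds the left side by $C|z|^{s-|\gamma|}$ times the $C^s$ norm of $f$ on the ball of radius $|z|$. For sufficiency, extend each $\partial^\gamma f$ by $0$ at the origin. It is then continuous, and for $|\gamma|<s$ it has derivative $0$ there.

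### A.1 Three lemmas

**Lemma 2 (Taylor expansions by sampling).** *Let $\Gamma\subset V$ be a nonempty open cone. There is a map $J:E\to E$ that factors through $\Sigma$ and satisfies:*

1. *$JF(0)=F(0)$ for all $F\in E$;*
2. *$F-JF$ is $s$-flat for all $s$ and all $F\in E^s$;*
3. *$JF=0$ if $F$ vanishes on $\Gamma\cup\{0\}$.*

*Proof.* For an integer $0\le m\le k$, let $\mathcal P_m$ be the space of equivariant homogeneous polynomial maps $V\to U$ of degree $m$. A polynomial vanishing on $\Gamma$ is zero. Hence $\mathcal P_m^*$ has a basis of functionals $Q\mapsto\ell(Q(v))$, with $\ell\in U^*$ and $v\in\Gamma$ of norm $1$. List these functionals and their dual bases, for all $m$, as $(m_\nu,\ell_\nu,v_\nu,Q_\nu)$, $\nu=0,1,\dots$. Each degree occurs finitely often, and
$$Q=\sum_{\nu:\,m_\nu=m}\ell_\nu(Q(v_\nu))\,Q_\nu\qquad(Q\in\mathcal P_m).\tag{6}$$

*Step 1: one term.* Define $c_{m,l}$ by the entire function
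$$\prod_{0\le\mu\le k,\ \mu\ne m}\frac{1-2^{-\mu}\zeta}{1-2^{m-\mu}}=\sum_{l\ge0}c_{m,l}\,\zeta^l,$$
which is a polynomial if $k<\infty$. For all integers $0\le\mu\le k$, we have
$$\sum_l|c_{m,l}|2^{l\mu}<\infty,\qquad\sum_lc_{m,l}2^{l\mu}=\begin{cases}1&\mu=m,\\0&\mu\ne m.\end{cases}\tag{7}$$
Fix $\nu$ and write $m=m_\nu$. For $h:\mathbb R\to\mathbb R$ vanishing outside $(-\frac12,\frac12)$, put $u(t)=\sum_lc_{m,l}h(2^lt)$ and
$$K_\nu h(z)=u(|z|)\,Q_\nu(z/|z|)\quad(z\ne0),\qquad K_\nu h(0)=h(0)Q_\nu(0).$$
This map is equivariant and vanishes for $|z|\ge\frac12$. Each of its values uses finitely many values of $h$, all on $[0,\infty)$, and at most $k+1$ of them if $k<\infty$.

Suppose that $h$ is $C^s$. Put $\tau=h^{(m)}(0)/m!$ if $m\le s$, and $\tau=0$ otherwise. By (7), $\|u\|_s\le C\|h\|_s$ and $u(t)=\tau t^m+w(t)$ with $w$ $s$-flat. Thus
$$K_\nu h(z)=\tau Q_\nu(z)+w(|z|)\,Q_\nu(z/|z|),$$
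where the last term is read as $0$ at the origin. By homogeneity, its derivative $\partial^\gamma$ is bounded by
$$C\sum_{\mu\le|\gamma|}|z|^{\mu-|\gamma|}\,|w^{(\mu)}(|z|)|.$$
Criterion (5) and the accompanying bound now show that $K_\nu h-\tau Q_\nu$ is $C^s$ and $s$-flat, and that $\|K_\nu h\|_s\le C_{\nu,s}\|h\|_s$.

*Step 2: summation.* Fix a smooth $\eta$ with compact support in $(-\frac12,\frac12)$, equal to $1$ near $0$. Define $A:E\to\Sigma$ by
$$(AF)_\nu(t_1,\dots,t_D)=2^{-\nu^2}\eta(t_1)\,\ell_\nu(F(t_1v_\nu)),\qquad|t_1|\le\tfrac12,$$
with unused entries set to zero. It is admissible because $2^{\nu s-\nu^2}\to0$.

For $b\in B$, put $h_b(t)=\eta(t)\,b(t,0,\dots,0)$ and
$$\Delta_\nu b(z)=2^{\nu^2}\Lambda_\nu^{-m_\nu}(K_\nu h_b)(\Lambda_\nu z).$$
For $\Lambda_\nu\ge1$ we have $\|\Delta_\nu b\|_s\le C'_{\nu,s}\Lambda_\nu^{s-m_\nu}\|b\|_s$. Choose $\Lambda_\nu\ge2^\nu$ so large that this is at most $2^{-\nu}\|b\|_s$ for each of the finitely many $s<m_\nu$.

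Set $\Delta((b_\nu)_\nu)=\sum_\nu\Delta_\nu b_\nu$. For fixed $s$, all but finitely many $\nu$ have $m_\nu>s$. So the series converges in $C^s$ on $\Sigma^s$, and (A3) holds. At $z\ne0$, only the $\nu$ with $\Lambda_\nu|z|<\frac12$ contribute. At $z=0$, only those with $m_\nu=0$ contribute. If $k<\infty$, the list of $\nu$ is finite. Hence $\Delta$ is admissible.

Let $J=\Delta A$. For $F\in E^s$ and $m\le s$, the Taylor term $F_m$ of degree $m$ lies in $\mathcal P_m$. By Step 1, the Taylor polynomial of order $s$ of $\Delta_\nu(AF)_\nu$ is $\ell_\nu(F_{m_\nu}(v_\nu))Q_\nu$ if $m_\nu\le s$, and $0$ otherwise. Property 2 follows from (6). Property 1 follows from (6) with $m=0$, since $F(0)$ is fixed by $H$. Property 3 holds because $J$ samples only on the rays $\mathbb R_{\ge0}v_\nu$. ∎

**Lemma 3 (dyadic annuli).** *Let $\omega$ be smooth and invariant, with compact support in $V\setminus\{0\}$. Let $\alpha:E\to B$, $\beta:B\to E$ and $R:E\to E$ be admissible, and suppose that $RF$ is $s$-flat for all $s$ and all $F\in E^s$. Then*
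$$\alpha^\sharp F=\Big(\alpha\big(\omega\cdot(RF)(2^{-j}\,\cdot)\big)\Big)_{j\ge0},\qquad\beta^\sharp((b_j)_j)=\sum_{j\ge0}(\omega\,\beta b_j)(2^j\,\cdot)$$
*define admissible maps $E\to\Sigma$ and $\Sigma\to E$.*

*Proof.* Let $F\in E^s$. By (5), the $C^s$ norm of $\omega\cdot(RF)(2^{-j}\cdot)$ is $o(2^{-js})$. It is also at most $C2^{-js}$ times the $C^s$ norm of $RF$ on a fixed ball. This gives (A3) for $\alpha^\sharp$. All the samples of $RF$ lie in that ball, which gives (A1) and (A2).

The supports of the terms of $\beta^\sharp$ have bounded overlap and avoid $0$, which gives (A1) and (A2). On the $j$-th support, $|z|$ is comparable to $2^{-j}$. The derivative $\partial^\gamma$ of the $j$-th term is therefore bounded by
$$C2^{j|\gamma|}\|b_j\|_s\le C'|z|^{s-|\gamma|}\,2^{js}\|b_j\|_s.$$
So (A3) follows from (5). ∎

**Lemma 4 (parameters).** *Let $T:\mathrm{Equiv}_H(M_1,U_1)\to\mathrm{Equiv}_{H'}(M_2,U_2)$ be admissible, and let the groups act trivially on $\mathbb R^n$. Then $\widetilde TF(y,\cdot)=T(F(y,\cdot))$ defines an admissible map from $\mathrm{Equiv}_H(\mathbb R^n\times M_1,U_1)$ to $\mathrm{Equiv}_{H'}(\mathbb R^n\times M_2,U_2)$.*

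*Proof.* We have $\widetilde TF(y,z)=\sum_{w\in S(z)}A_wF(y,w)$. This gives (A1) and (A2). If $F$ is $C^s$ and $|\gamma|\le s$, it also gives $\partial_y^\gamma\widetilde TF=\widetilde T\partial^\gamma_yF$.

The map $y\mapsto\partial_y^\gamma F(y,\cdot)$ is continuous into the equivariant maps of class $C^{s-|\gamma|}$, on which $T$ is continuous. Hence, for $|\kappa|+|\gamma|\le s$, the derivative $\partial_z^\kappa\partial_y^\gamma\widetilde TF$ exists, is jointly continuous, and is bounded on each compact set by a $C^s$ seminorm of $F$. These are all the distributional derivatives of order at most $s$. So $\widetilde TF$ is $C^s$ and (A3) holds. ∎

We also need a simple observation, which we call *periodization*. Let $\chi$ be smooth with compact support in $\mathbb R^n$, where $n\le D$. Then multiplication by $\chi$ on $\mathrm{Map}(\mathbb R^n\times\mathbb T^{D-n},\mathbb R)$ factors through $B_D$. Indeed, after an affine change of variables, $\chi$ is supported in the open unit cube. Take a smooth $\chi'$ supported in that cube with $\chi'\chi=\chi$. Then
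$$\chi f=\chi'\sum_{\mu\in\mathbb Z^n}(\chi f)(\cdot+\mu).$$

### A.2 Proof of (i) and (ii)

Choose a smooth, compactly supported $\rho$ on $\mathbb R^D$ with $\sum_{\mu\in\mathbb Z^D}\rho(\cdot+\mu)^2=1$. The maps $\beta b=\rho b$ and $\alpha f=\sum_\mu(\rho f)(\cdot+\mu)$ are admissible, and $\alpha\beta=\mathrm{id}_B$. After an affine change of variables, we may assume that all $\beta b$ are supported in a fixed compact subset of the half annulus $\{z_1>0,\ \frac12<|z|<1\}$. Let $\omega$ be smooth, equal to $1$ on this subset, and supported in the half annulus.

Apply Lemma 2 to the trivial group, with $V=\mathbb R^D$, $U=\mathbb R$ and $\Gamma=\{z_1<0\}$. Then apply Lemma 3 with $R=\mathrm{id}-J$, and put $\iota_0=\beta^\sharp$ and $\pi_0=\alpha^\sharp$.

The function $f=\iota_0((b_j)_j)$ vanishes outside the unit ball and on $\Gamma\cup\{0\}$. Hence $Rf=f$. The dyadic dilates of the half annulus are disjoint, so $\omega\cdot f(2^{-j}\cdot)=\beta b_j$. Therefore $\pi_0\iota_0=\mathrm{id}$, which proves (i).

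Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. Then $\mathrm{id}_\Sigma=\pi_0\chi\iota_0$, which factors through $B$ by periodization. A finite sum of maps that factor through $B$ factors through $\Sigma$, by using one entry for each summand. This proves (ii). ∎

### A.3 Proof of (iii)

We argue by induction on $\dim V$, for all $H$, $U$ and $D$ simultaneously. Every nonzero $V$ has $D\ge1$, since orbits lie in spheres. In each dimension, we first treat all representations with a nonzero fixed vector. Let $\chi$ be the given function.

*Case 1: $V^H\ne0$.* Write $V=V_0\oplus V_1$ orthogonally, with $V_0=V^H$ of dimension $n\ge1$. If $V_1=0$, then $E=\mathrm{Map}(\mathbb R^D,U^H)$. The claim then follows from periodization of each coordinate and from (ii).

Otherwise, $V_1$ has smaller dimension than $V$, and its smallest orbit codimension is $D-n\ge1$. Choose smooth, invariant, compactly supported functions $\chi_0$ on $V_0$ and $\chi_1$ on $V_1$ with $\chi_0\chi_1\chi=\chi$. By induction, $\chi_1=\beta\alpha$ through $B_{D-n}$. By Lemma 4,
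$$\chi=\chi\,\widetilde\beta\,\chi_0\,\widetilde\alpha$$
is a composition of admissible maps. Here $\chi_0$ acts on $\mathrm{Map}(V_0\times\mathbb T^{D-n},\mathbb R)$, so it factors through $B_D$ by periodization.

*Case 2: $V^H=0$.* After a dilation, we may assume that $\chi$ is supported in the unit ball. Choose smooth radial functions $\theta$ and $\omega$, with compact supports in $V\setminus\{0\}$, such that $\omega\theta=\theta$ and
$$\sum_{j\ge0}\theta(2^jz)=1\qquad(0<|z|\le1).$$

The slice at a point $x\ne0$ is the normal space to the orbit $Hx$. It has dimension at most $\dim V$, and it contains the vector $x$, which is fixed by $\mathrm{Stab}_H(x)$. By (F3) it has the same $D$. So Case 1 applies to it.

By (F2) on $V\setminus\{0\}$, we can write $\theta$ as a finite sum $\sum_i\theta\chi_i^2$, where the $\chi_i$ are cutoffs of tubes with such slices. By (2) and (ii), $\theta=\beta\alpha$ for some admissible $\alpha:E\to B$ and $\beta:B\to E$.

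Take $J$ from Lemma 2, and apply Lemma 3 with $R=\chi(\mathrm{id}-J)$. For every $F\in E$,
$$\beta^\sharp\alpha^\sharp F(z)=\sum_{j\ge0}\theta(2^jz)\,RF(z)=RF(z),$$
because $RF$ vanishes at $0$ and outside the unit ball. Thus both $R$ and $\chi J$ factor through $\Sigma$. By (ii), their sum $\chi$ factors through $B$. ∎

## B Hölder classes

**Lemma 5.** *An admissible map $T$ between two spaces of equivariant maps is continuous on $C^{s,\vartheta}$ for all $s<k$ and $0<\vartheta\le1$.*

*Proof.* We use the usual interpolation argument, with an equivariant smoothing. Let $K'$ be a closed ball of diameter at most $1$ in a chart of the target manifold. By (A3), there is a compact set $K$ such that $\|TF\|_{C^n(K')}\le C\|F\|_{C^n(K)}$ for $n=s$ and $n=s+1$.

Take tubes and cutoffs as in (F2). On each slice, let $\kappa_t$ be a radial mollifier of radius $t\le1$. Convolution with $\kappa_t$ preserves equivariance, because the stabilizer acts orthogonally. Hence
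$$F_t=\sum_i\chi_i\,\mathrm{ext}\big(\kappa_t*\mathrm{res}(\chi_iF)\big)$$
is smooth and equivariant. Let $\|F\|$ be the $C^{s,\vartheta}$ norm of $F$ on a sufficiently large compact set. The standard mollifier estimates give
$$\|F-F_t\|_{C^s(K)}\le Ct^\vartheta\|F\|,\qquad\|F_t\|_{C^{s+1}(K)}\le Ct^{\vartheta-1}\|F\|.$$
For distinct $x,y\in K'$ and $|\gamma|=s$, take $t=|x-y|$. Then
$$|\partial^\gamma TF(x)-\partial^\gamma TF(y)|\le2\|T(F-F_t)\|_{C^s(K')}+Ct\,\|TF_t\|_{C^{s+1}(K')}\le C'|x-y|^\vartheta\|F\|.$$
This is the required estimate. ∎
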